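# The Cost of Memory in a Modified Limited Memory BFGS Algorithm for the Largest Eigenvalue of a Matrix of Large Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Yang and Xiao compute the largest eigenvalue of a symmetric positive definite matrix by applying a limited memory BFGS algorithm, with the Li–Fukushima secant equation and Armijo backtracking, to Auchmuty's quartic. For 31 of their 42 matrices, the iteration counts for the memories $m=4,5,6$ are in exact arithmetic progression. We ask whether the algorithm can obey such a law, and how much its memory can cost. We answer both questions in the limit of large matrix norm, assuming an identity initial matrix, a shift exponent $\mu\ge1$, a unit starting vector, and a run shorter than the dimension of its Krylov space.

Near a semidefinite matrix of rank $r\le m+1$ with simple nonzero eigenvalues, for generic starting vectors and along generic sequences of scales matched to the line search, the algorithm follows a cyclic coordinate descent and stands idle for $m+1-r$ iterations after each sweep. A tolerance crossed by this descent takes exactly $c(m+1)+b$ iterations, with $c$ and $b$ independent of $m$ in any prescribed finite range. For every matrix with relative gap $1/\kappa$, the local phase takes $O(m^2\kappa\log(1/\epsilon))$ iterations. If the backtracking factor is below $1/\sqrt2$, this order is attained for all large $m$. The corresponding bound for steepest descent is $O(\kappa\log(1/\epsilon))$.

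**Key words:** limited memory BFGS method, modified secant equation, Armijo line search, largest eigenvalue problem, Lanczos basis, cyclic coordinate descent.

**AMS subject classifications:** 90C53, 65K05, 65F15

## 1. Introduction

The largest eigenvalue of a symmetric positive definite matrix $A$ can be found by solving Auchmuty's problem [2]

$$\min_{x\in\mathbb R^n}\ f_A(x)=\frac14\|x\|^4-\frac12x^\top Ax. \tag{1.1}$$

The limited memory BFGS (L-BFGS) method [7, 9] builds its search direction from the latest $m$ steps $s_k=x_{k+1}-x_k$ and gradient differences $y_k=g_{k+1}-g_k$. For non-convex functions, Li & Fukushima [5] proposed to replace $y_k$ in the BFGS update by

$$\widehat y_k=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^\top y_k}{\|s_k\|^2},0\Big\}. \tag{1.2}$$

Xiao, Li & Wei [14] carried this modification over to L-BFGS. Shi, Yang & Xiao [11] combined it with an Armijo search and applied it to (1.1), from random unit vectors, on matrices with norms up to about $10^{15}$.

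Tables 1 and 2 of [11] contain a regularity on which the authors do not comment. In 31 of the 42 rows, the iteration counts for $m=4,5,6$ form an arithmetic progression, and in 30 of these it is increasing. In the three examples below, the computed eigenvalue is also the same to all nine printed digits.

| Name | $m=4$ | $m=5$ | $m=6$ | Formula |
|---|---|---|---|---|
| sts4098 | 29 | 36 | 43 | $7m+1$ |
| olafu | 93 | 116 | 139 | $23m+1$ |
| net100 | 98 | 122 | 146 | $24m+2$ |

Additional memory seems only to insert iterations in which nothing happens. Can the algorithm itself behave in this way? If so, how large can the loss be?

Earlier work does not suggest such behavior. With exact line searches on a convex quadratic, L-BFGS generates the conjugate gradient iterates for every $m\ge1$ [4, 9]. The linear convergence theorems of Liu & Nocedal [7] and Mannel [8] bound the work only from above. Asl & Overton [1] proved that scaled L-BFGS with one pair can fail on a nonsmooth function. We know of no earlier lower bound on the number of L-BFGS iterations that grows with the memory.

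The purpose of this paper is to answer both questions for matrices $\sigma A$ with $\sigma\to\infty$. We take $H_0=I$, $\mu\ge1$, and a unit starting vector whose Krylov space has dimension greater than the length of the run. In this limit, any $m+1$ consecutive steps after the first are mutually orthogonal, so a useful direction cannot be used again until it has left the memory.

- Theorem 4.1 proves the exact count $c(m+1)+b$ for matrices near a matrix of low rank, with generic starting data and scales.
- Theorem 4.2 bounds the local phase by $O(m^2\kappa\log(1/\epsilon))$ iterations, where $1/\kappa$ is the relative gap.
- Theorem 4.3 shows that this order is attained for large $m$ when the backtracking factor is below $1/\sqrt2$.

The proofs pass through cyclic coordinate descent, which Li, Lu & Wang [6] studied for (1.1) in the standard basis. Our upper bound adapts the sweep estimates of Beck & Tetruashvili [3] to a moving basis. The second factor $m$ comes from the discovery of Sun & Ye [12] that cyclic coordinate descent is slow when the Hessian is close to a multiple of the all-ones matrix. Their example cannot be used directly, since our algorithm chooses its own basis and starts far from the solution. We show that it can nevertheless run into a slow mode of this kind.

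The tables motivate the question, but we do not claim that our theorems describe those particular runs. The parameters used in [11] are not reported, and the progressions there have the form $cm+b$, as if one pair fewer had been stored.

Section 2 collects preliminaries. Section 3 derives the limit of the algorithm, Section 4 counts iterations, and Section 5 concludes. Throughout, $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $A$, and $\kappa=\lambda_1/(\lambda_1-\lambda_2)$.

## 2. Preliminaries

We write $f=f_A$ when the matrix is clear. Then

$$\nabla f(x)=\|x\|^2x-Ax,\qquad \nabla^2f(x)=\|x\|^2I+2xx^\top-A.$$

**Theorem 2.1.** [2, Theorem 12] *Let $A$ be symmetric positive definite. Then $f$ is coercive and has minimum $-\lambda_1^2/4$. Its nonzero critical points are $\sqrt\lambda\,e$, where $e$ is a unit eigenvector for an eigenvalue $\lambda>0$.*

The corresponding critical value is $-\lambda^2/4$. The formula for $\nabla f$ shows that these statements also hold for nonzero positive semidefinite matrices. We measure accuracy by

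$$\operatorname{err}(x)=1+4f(x)/\lambda_1^2,$$

the relative error of $-4f(x)$ as an estimate of $\lambda_1^2$. If $\lambda_1=1$, then $\operatorname{err}=4E$, where

$$E(x)=f(x)+\frac14=\frac14(\|x\|^2-1)^2+\frac12x^\top(I-A)x. \tag{2.1}$$

The *grade* of a vector $z$ is the dimension of $\operatorname{span}\{z,Az,A^2z,\dots\}$. For fixed $z\ne0$, it equals $n$ for an open dense set of symmetric matrices. We also need a theorem of Perron type.

**Theorem 2.2.** [10] *Let $\xi_{c+1}=F_c\xi_c$ in $\mathbb C^r$, where the matrices $F_c$ converge to $F$. Then either $\xi_c=0$ for all large $c$, or $\lim_{c\to\infty}\|\xi_c\|^{1/c}$ exists and is the modulus of an eigenvalue of $F$.*

## 3. Algorithm and its limit

### 3.1. Review on the modified L-BFGS method

Fix $\delta,\rho\in(0,1)$, $\bar C>0$ and an integer $\mu\ge1$. Put $k'=\max\{0,k-m\}$ and $V_i=I-\widehat y_is_i^\top/s_i^\top\widehat y_i$. Updating $H_0=I$ with the pairs $k',\dots,k-1$ gives $H_k=W_k^\top W_k+G_k$, where

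$$W_k=V_{k'}\cdots V_{k-1},\qquad G_k=\sum_{i=k'}^{k-1}(V_{i+1}\cdots V_{k-1})^\top\frac{s_is_i^\top}{s_i^\top\widehat y_i}(V_{i+1}\cdots V_{k-1}). \tag{3.1}$$

We study [11, Algorithm 3.3] with this initial matrix and first trial steplength one.

**Algorithm 3.1.** *(LBFGS_Ar for $f=f_{\sigma A}$)*

Step 0. Choose a unit vector $z$. Set $x_0=z$ and $k=0$.
Step 1. If $g_k=0$, stop. Otherwise set $d_k=-H_kg_k$.
Step 2. Let $a_k$ be the first $a$ among $1,\rho,\rho^2,\dots$ for which
$$\phi_k(a):=f(x_k+ad_k)-f(x_k)-\delta a\,g_k^\top d_k\le0. \tag{3.2}$$
Step 3. Set $x_{k+1}=x_k+a_kd_k$, form $\widehat y_k$ by (1.2), increase $k$, and go to Step 1.

We allow $m=0$, which is steepest descent. Let $x_k^\sigma$ be the $k$th iterate divided by $\sqrt\sigma$, and let $\operatorname{Iter}(m,\epsilon)$ be the first $k$ with $\operatorname{err}(x_k^\sigma)\le\epsilon$.

Since $f_{\sigma A}(\sqrt\sigma x)=\sigma^2f_A(x)$, the vectors $x_k^\sigma$ are generated from $z/\sqrt\sigma$ by the same scheme for $f=f_A$, with trial steplengths $\sigma,\sigma\rho,\dots$ and

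$$d_k=-(W_k^\top W_k+\sigma^{-1}G_k)g_k,\qquad t_k=\bar C\sigma^{3\mu/2-1}\|g_k\|^\mu+\max\Big\{-\frac{s_k^\top y_k}{\|s_k\|^2},0\Big\}. \tag{3.3}$$

We use these variables from now on.

### 3.2. The limit algorithm

Let $\phi$ be a function on a grid $\Gamma\subset(0,\infty)$. A point $a\in\Gamma$ is *admissible* if $\phi(a)\le0\le\phi(a')$ for all larger $a'\in\Gamma$. A zero of $\phi$ on $\Gamma$ is a *tie*. Without ties there is at most one admissible point.

The following algorithm is defined for positive semidefinite $A$ with $Az\ne0$. Its parameter $\theta>0$ records the position of the grid.

**Algorithm 3.2.** *(Limit run for $f=f_A$)*

Step 0. Put $\ell=\|Az\|$ and $q=Az/\ell$. Choose $\zeta\in\theta\ell\rho^{\mathbb Z}$ admissible for $\zeta\mapsto f(\zeta q)$. Set $x_0=0$, $x_1=\zeta q$, $u_0=q$ and $k=1$. If $\mu\ge2$, set $w_0=q$. If $\mu=1$, set
$$w_0=q-\frac{Aq-(q^\top Aq)q}{D},\qquad D=\bar C\ell+\max\{\zeta^2-q^\top Aq,0\}.$$
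Step 1. Form $W_k$ by (3.1) with $V_i=I-w_iu_i^\top$. Set $d_k=-W_k^\top W_kg_k$. If $d_k=0$, stop.
Step 2. Choose $a_k\in\theta^2\rho^{\mathbb Z}$ admissible for $\phi_k$.
Step 3. Set $x_{k+1}=x_k+a_kd_k$ and $u_k=w_k=d_k/\|d_k\|$, increase $k$, and go to Step 1.

The direction $d_1$ is explicit. Suppose that $m\ge1$ and $Aq=\tau_1q_1+\beta_1q_2$, where $q_1=q$ and $q_2$ are orthonormal and $\beta_1>0$. Put $\chi=\beta_1/D$ if $\mu=1$, and $\chi=0$ otherwise. Then $w_0=q_1-\chi q_2$, $V_0q_1=\chi q_2$ and $V_0q_2=q_2$. Hence, with $p=q_2+\chi q_1$,

$$d_1=-(p^\top g_1)p,\qquad p^\top g_1=\zeta\big(\chi(\zeta^2-\tau_1)-\beta_1\big)<0. \tag{3.4}$$

The inequality holds because $\zeta^2-\tau_1<D$.

The next lemma uses the familiar hereditary argument for BFGS, but needs no exact line search.

**Lemma 3.1.** *In a limit run, $w_i^\top u_k=0$ for $k'\le i<k$. In particular, any $m+1$ consecutive vectors among $u_1,u_2,\dots$ are orthonormal.*

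**Proof.** We use induction on $k$. For $i<l<k$, the induction hypothesis gives $w_i^\top V_l^\top=w_i^\top$. Also $w_i^\top V_i^\top=0$, since $w_i^\top u_i=1$. Therefore $w_i^\top W_k^\top=0$. □

### 3.3. Convergence to the limit algorithm

Every sequence $\sigma\to\infty$ has a subsequence of the form

$$\sigma=\theta_\sigma^2\rho^{-2N},\qquad N\in\mathbb Z,\quad N\to\infty,\quad\theta_\sigma\to\theta>0. \tag{3.5}$$

**Lemma 3.2.** *Let $A$ be positive definite, let $z$ have grade greater than $K$, and let (3.5) hold. Then there is a limit run of at least $K$ steps such that, along a subsequence, $x_k^\sigma\to x_k$ for $0\le k\le K$.*

**Proof.** First we show that a limit run cannot stop before $x_K$. Say that a vector has degree $j\le K$ if it is obtained by applying to $z$ a polynomial in $A$ of exact degree $j$. The vectors $x_1$ and $u_0$ have degree one. Suppose that $k<K$, that $x_k$ has degree $k$, and that $u_i$ has degree $i+1$ for $i<k$. Then $g_k$ has degree $k+1$.

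For $k\ge2$, the vector $d_k+g_k$ is a combination of earlier $u_i$ and $w_i$, all of degree at most $k$. Thus $d_k$ has degree $k+1$. For $k=1$ the same follows from (3.4), or trivially if $m=0$. So $d_k\ne0$, and the induction continues.

We now pass to the limit one step at a time. At each step the Armijo test is a quartic inequality in the steplength. Suppose that the quartics converge to one that is negative for small positive arguments and has a positive coefficient of degree four. Then the accepted steplengths stay in a compact subset of $(0,\infty)$. Each of their limits is admissible, because every larger grid point is eventually tried and rejected.

At step $0$, put $a'=a/\sqrt\sigma\in\theta_\sigma\rho^{\mathbb Z}$. The test reads

$$f\big(z/\sqrt\sigma+a'(Az-z/\sigma)\big)\le f(z/\sqrt\sigma)-\delta a'\sigma^{-1/2}\|Az-z/\sigma\|^2,$$

and its limit is $f(a'\ell q)\le0$. Along a subsequence, therefore, $s_0\to\zeta q$ and $y_0\to\zeta(\zeta^2q-Aq)$.

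The first term of $t_0$ is $\bar C\sigma^{\mu-1}\|Az-z/\sigma\|^\mu$. It tends to infinity if $\mu\ge2$. It tends to $\bar C\ell$ if $\mu=1$, and then $\widehat y_0\to\zeta Dw_0$. In both cases $V_0\to I-w_0u_0^\top$, and $s_0^\top\widehat y_0$ stays away from zero.

At a step $k\ge1$, suppose that the earlier $V_i$ converge and the earlier $s_i^\top\widehat y_i$ stay away from zero. Then $G_k$ is bounded, so the direction in (3.3) tends to $d_k=-W_k^\top W_kg_k\ne0$. Since $g_k^\top d_k=-\|W_kg_k\|^2<0$, the steplength tends to an admissible one along a subsequence. Finally $g_k\ne0$ gives $t_k\to\infty$. Hence $V_k\to I-u_ku_k^\top$ and $s_k^\top\widehat y_k\to\infty$. □

### 3.4. Coordinate descent in the Lanczos basis

Let $A_0$ be positive semidefinite, with rank $1\le r<n$, range $\mathcal R$, and simple nonzero eigenvalues. Assume that $q=A_0z/\|A_0z\|$ has grade $r$, as it does for almost every $z$. The Lanczos process gives an orthonormal basis $q_1=q,\dots,q_r$ of $\mathcal R$. In this basis $A_0$ is a tridiagonal matrix $T$, with diagonal entries $\tau_j>0$ and off-diagonal entries $\beta_j>0$.

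The *reduced run* $\{\bar x_k\}$ is the limit run for $A_0$ with memory $r-1$. It stays in $\mathcal R$, and its recursion depends only on $(T,\theta,\ell)$. We call it *regular* if it never stops and meets no tie. Define an orthonormal basis by

$$p_1=\frac{q_1-\chi q_2}{\sqrt{1+\chi^2}},\qquad p_2=\frac{q_2+\chi q_1}{\sqrt{1+\chi^2}},\qquad p_j=q_j\quad(j\ge3),$$

with $p_1=q_1$ if $r=1$. For $\mu\ge2$ this is the Lanczos basis itself.

**Lemma 3.3.** *The reduced run is cyclic coordinate descent in this basis. For $k\ge1$,*

$$\bar d_k=-(p_j^\top\bar g_k)p_j,\qquad j\equiv k+1\pmod r, \tag{3.6}$$

*except for an additional factor $1+\chi^2$ when $k=1$ and $r\ge2$.*

**Proof.** The case $r=1$ is clear, and the case $k=1$ is (3.4). For $2\le k<r$, induction gives $\bar g_k\in\operatorname{span}\{p_1,\dots,p_{k+1}\}$. The factors $V_1,\dots,V_{k-1}$ remove the components along $p_2,\dots,p_k$, and $V_0$ annihilates $p_1$. All the factors and their transposes fix $p_{k+1}$, which proves (3.6). For $k\ge r$, the restriction of $W_k$ to $\mathcal R$ projects orthogonally onto the one basis vector that is not stored. □

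**Lemma 3.4.** *For each $T$, the reduced run is regular for almost every $(\theta,\ell)$. For each $A_0$, it is regular for almost every $(\theta,z)$.*

**Proof.** A tie at step $0$ means $(\theta\ell\rho^i)^2=2\tau_1$ for some integer $i$, which defines a null set. If regularity first fails at step $k\ge1$, then $\phi_k(\theta^2\rho^i)=0$ for some $i$. This includes the case $\bar d_k=0$.

Fix $i$, the powers of $\rho$ used at the earlier steps, and the branch of the maximum in $D$. There are countably many choices. For each, Lemma 3.3 makes $\phi_k(\theta^2\rho^i)$ a rational function of $(\theta,\ell)$. It suffices to show that this function is not identically zero.

Evaluate it along $\ell=\theta^{-1/2}$ as $\theta\to0$. Then $\zeta\to0$, $\chi\to0$, and every steplength is a fixed multiple of $\theta^2$. We claim that

$$q_j^\top\bar x_k=\zeta\theta^{2j-2}(c_{jk}+o(1)),$$

where $c_{1k}=1$, $c_{jk}>0$ for $j\le k$, and $c_{jk}=0$ for $j>k$. This holds for $k=1$. If it holds for $k$, then the tridiagonal form gives

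$$p_1^\top\bar g_k=-\zeta(\tau_1+o(1)),\qquad p_j^\top\bar g_k=-\zeta\theta^{2j-4}(\beta_{j-1}c_{j-1,k}+o(1))\quad(j\ge2).$$

A step along $p_1$ changes none of the constants. A step along $p_j$ with $j\ge2$ has $j\le k+1$, so it increases the $j$th constant and leaves the others unchanged. This proves the claim and shows that $\bar d_k\ne0$ for small $\theta$. With $a=\theta^2\rho^i$, we obtain

$$\phi_k(a)=-(1-\delta+o(1))\,a\|\bar d_k\|^2<0.$$

The first assertion follows. If $z$ is uniform on the unit sphere, then $A_0z$ has a density on $\mathcal R$, and $T$ depends only on its direction. Fubini's theorem gives the second assertion. □

## 4. Iteration counts in computing eigenvalues

### 4.1. Arithmetic progressions

**Theorem 4.1.** *Let the reduced run for $(A_0,z,\theta)$ be regular. Fix integers $\bar m\ge r-1$ and $J\ge1$, and let $\eta>0$. Suppose that $A$ is positive definite and sufficiently close to $A_0$, that $z$ has grade greater than $J(\bar m+1)$ for $A$, and that $\sigma=\theta^2\rho^{-2N}$ with $N$ sufficiently large, depending on $A$. Then, for $r-1\le m\le\bar m$,*

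$$\big\|x^\sigma_{c(m+1)+b}-\bar x_{cr+\min\{b,r\}}\big\|<\eta\qquad(0\le c<J,\ 0\le b\le m+1). \tag{4.1}$$

*In particular, let $\operatorname{err}(\bar x_{cr+b})<\epsilon<\operatorname{err}(\bar x_{cr+b-1})$, where $0\le c<J$ and $1\le b\le r$. Then, for $A$ close enough to $A_0$ and $N$ large enough,*

$$\operatorname{Iter}(m,\epsilon)=c(m+1)+b\qquad\text{for all }r-1\le m\le\bar m, \tag{4.2}$$

*and all these runs end within $\eta$ of the same point.*

**Proof.** By Lemma 3.2 it suffices to prove the following for each $m$. Given matrices $A\to A_0$ and any limit runs for them of $J(m+1)$ steps,

$$x_{c(m+1)+b}\to\bar x_{cr+\min\{b,r\}}.$$

Call the step $k=c(m+1)+b$, with $0\le b\le m$, *active* if $b<r$ and *idle* otherwise. We prove the convergence by induction on $k$, together with two assertions. At an active step, $(u_k,w_k)\to(\bar u_{cr+b},\bar w_{cr+b})$. At an idle step, the projection of $u_k$ onto $\mathcal R$ tends to zero. Step $0$ follows from continuity and the absence of ties.

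Let $k\ge1$ be active. Any $m+1$ consecutive steps contain exactly $r$ active ones. So the active pairs in the memory correspond exactly to the pairs stored by the reduced run at step $cr+b$. Their factors $V_i$ converge to the reduced factors, which preserve $\mathcal R$, as do their transposes. The idle factors are orthogonal projectors that tend to the identity on $\mathcal R$.

Since $g_k\to\bar g_{cr+b}\in\mathcal R$, it follows that $d_k\to\bar d_{cr+b}\ne0$. The reduced step has no tie, so eventually $a_k=\bar a_{cr+b}$.

Let $k$ be idle. All $r$ active pairs of the current sweep are stored, and their vectors $w_i$ tend to nonzero multiples of $p_1,\dots,p_r$. By Lemma 3.1, the projection of $u_k$ onto $\mathcal R$ tends to zero. The iterates are bounded, because $f_A\le0$ along the run. Any limit point $s$ of $s_k$ is orthogonal to $\mathcal R$, and descent gives, with $\bar x=\bar x_{(c+1)r}$,

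$$0\ge f_{A_0}(\bar x+s)-f_{A_0}(\bar x)=\frac12\|\bar x\|^2\|s\|^2+\frac14\|s\|^4.$$

Hence $s_k\to0$, which completes the induction and proves (4.1).

For (4.2), apply (4.1) at the positions $b-1$ and $b$ with $\eta$ small, and use the monotonicity of the error. □

The errors of a regular reduced run decrease strictly. Thus, with $J$ chosen accordingly, (4.2) covers all but countably many tolerances between their limit and $1$.

### 4.2. An upper bound

For a limit run, write $\Delta_i=f(x_i)-f(x_{i+1})$ and $\pi_i=|u_i^\top g_i|$. In this subsection, $C$ denotes constants depending only on $\delta$ and $\rho$.

**Lemma 4.1.** *Let $A$ be positive semidefinite with $\lambda_1=1$. In a limit run, $\pi_i^2\le C\Delta_i$ for $i>m$, and*

$$\|g_{l+m}\|\le\Big(\sum_{i=l}^{l+m}\pi_i^2\Big)^{1/2}+\sum_{i=l}^{l+m-1}\|y_i\|\qquad(l>m). \tag{4.3}$$

**Proof.** For $i>m$, the matrix $W_i$ is an orthogonal projector, so $\|d_i\|=\pi_i$ and $g_i^\top d_i=-\pi_i^2$. From $f(x_i)\le0$ we get $\|x_i\|\le\sqrt2$ and $\|d_i\|\le2\sqrt2$. Thus $\nabla^2f\preceq75I$ between $x_i$ and $x_i+d_i$, and $\phi_i(a)<0$ for $0<a<2(1-\delta)/75$. Since $\phi_i(a_i/\rho)\ge0$, we have $a_i\ge2\rho(1-\delta)/75$. Now $\Delta_i\ge\delta a_i\pi_i^2$ gives the first assertion.

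By the definition of $d_{l+m}$, the gradient $g_{l+m}$ lies in the span of the orthonormal vectors $u_l,\dots,u_{l+m}$. Therefore

$$g_{l+m}=\sum_{i=l}^{l+m}u_iu_i^\top g_i+\sum_{j=l}^{l+m-1}\Big(\sum_{i=l}^ju_iu_i^\top\Big)y_j,$$

which gives (4.3). □

**Theorem 4.2.** *There are an absolute constant $\epsilon_0\in(0,1)$ and a constant $C=C(\delta,\rho)$ with the following property. Let $A$ be positive definite with $\lambda_1>\lambda_2$. Let $m,k\ge0$, $0<\epsilon\le1/2$, and*

$$K=\big\lceil C(m+1)^2\kappa\log(1/\epsilon)\big\rceil.$$

*If $z$ has grade greater than $k+K$, then for all sufficiently large $\sigma$,*

$$\operatorname{err}(x_k^\sigma)\le\epsilon_0\kappa^{-3}\quad\Longrightarrow\quad\operatorname{err}(x_{k+K}^\sigma)\le\epsilon.$$

**Proof.** We may absorb $\lambda_1$ into $\sigma$ and assume $\lambda_1=1$. If the assertion fails, Lemma 3.2 gives a limit run with $\operatorname{err}(x_k)\le\epsilon_0\kappa^{-3}$ and $\operatorname{err}(x_{k+K})\ge\epsilon$.

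Let $\pm e$ be the minimizers. The Hessian there has its eigenvalues in $[1/\kappa,2]$, and it has Lipschitz constant at most $12$ on $\{\|x\|\le2\}$. On the two balls of radius $1/(24\kappa)$ about $\pm e$, we therefore have

$$(2\kappa)^{-1}I\preceq\nabla^2f\preceq3I,\qquad E\le\kappa\|\nabla f\|^2. \tag{4.4}$$

By (2.1), all iterates from $x_k$ onward lie in these balls if $\epsilon_0$ is small enough.

Suppose that step $i$ stays in one ball, and put $\psi(t)=f(x_i+ts_i)$. Then $\psi''$ is a nonnegative quadratic polynomial on $[0,1]$. By (4.4), the equivalence of norms on quadratic polynomials, and (3.2),

$$\|y_i\|^2\le3s_i^\top y_i=3\int_0^1\psi''\,dt\le C\int_0^1(1-t)\psi''\,dt=C(-g_i^\top s_i-\Delta_i)\le\frac C\delta\Delta_i. \tag{4.5}$$

A step from one ball to the other has $|u_i^\top e|>1/\sqrt2$. By Lemma 3.1 and Bessel's inequality, at most one of any $m+1$ consecutive steps does this. So for each $j>k+m$ there is an $l\in[j,j+m]$ such that (4.5) holds for $l\le i<l+m$. Lemma 4.1 and the Cauchy–Schwarz inequality give

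$$E(x_{l+m+1})\le\kappa\|g_{l+m}\|^2\le C(m+1)\kappa\big(E(x_l)-E(x_{l+m+1})\big).$$

Consequently

$$E(x_{j+2m+1})\le\Big(1+\frac1{C(m+1)\kappa}\Big)^{-1}E(x_j).$$

Repeating this estimate gives $\operatorname{err}(x_{k+K})<\epsilon$ if the constant in $K$ is large enough. This is a contradiction. □

### 4.3. A matching lower bound

Theorem 4.1 accounts for one factor $m$, the length of a sweep. For the other, we construct a reduced run whose number of sweeps is proportional to $r\kappa$.

**Lemma 4.2.** *Let $\rho<1/\sqrt2$. There are $r_0$ and $C_1$, depending only on $\delta$ and $\rho$, with the following property. For every multiple $r\ge r_0$ of three, there are regular reduced runs with $\lambda_1=1$, $T\succeq I/2$, $\ell<1/2$ and arbitrarily large $\kappa$, for which*

$$\operatorname{err}(\bar x_k)\to0,\qquad\lim_{c\to\infty}\operatorname{err}(\bar x_{cr})^{1/c}\ge1-\frac{C_1}{r\kappa}.$$

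**Proof.** We divide the proof into five parts.

*(a) Construction.* Let $r=3\nu$ with $\nu>16$, and let $q_j$ be the standard basis of $\mathbb R^r$. For $1\le j<r$, put $L_j=(q_j-q_{j+1})(q_j-q_{j+1})^\top$. Define

$$B_0=\omega L_1+\frac2\nu\sum_{j\ne1,\nu,2\nu}L_j,\qquad B_1=\nu L_\nu+2\nu L_{2\nu},\qquad T=I-B_0-\gamma B_1.$$

We choose $r$, then a small $\omega>0$, then $(\theta,\ell)$, and finally let $\gamma\to0$ through positive rationals. Constants denoted by $C$ may depend on everything except $\gamma$. Since $\|B_0\|\le8/\nu$, we have $T\succeq I/2$ for small $\gamma$.

The kernel of $B_0$ is spanned by the normalized indicator vectors $v_1,v_2,v_3$ of the three consecutive blocks of $\nu$ coordinates. The compression of $B_1$ to this kernel is

$$\begin{pmatrix}1&-1&0\\-1&3&-2\\0&-2&2\end{pmatrix},$$

with eigenvalues $0$ and $3\pm\sqrt3$. Thus $T$ has largest eigenvalue $1$, with eigenvector $e=(1,\dots,1)^\top/\sqrt r$, and

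$$1/\kappa=(3-\sqrt3)\gamma+o(\gamma). \tag{4.6}$$

Write $E_\gamma$ for the function (2.1) of $T$, and $Q_\gamma=2ee^\top+B_0+\gamma B_1$ for its Hessian at $e$.

Take $\ell\in(1/4,1/2)$ and $\theta\ell$ close to $1$. Since $\rho<1/\sqrt2$, we have $(\theta\ell)^2<2\tau_1<(\theta\ell/\rho)^2$, so the first step has $\zeta=\theta\ell$. Hence $E_\gamma(\bar x_1)=E_0(\bar x_1)$ can be made arbitrarily close to $\omega/2$. Also $\chi\le4\omega/\bar C$, and the basis $p_j$ does not depend on $\gamma$.

By first-order perturbation in $\omega$, the least positive eigenvalue of the first block of $B_0$ is $\omega\nu/(\nu-1)+O(\omega^2)$. The corresponding critical value of $E_0$ is $\omega\nu/(2\nu-2)+O(\omega^2)$. We can therefore arrange that $E_0(\bar x_1)<\omega$, and that $\pm v_1$ are the only critical points of $E_0$ supported in the first block with $E_0\le E_0(\bar x_1)$.

By Lemma 3.4, we may also require regularity for all small rational $\gamma>0$, and

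$$a\,p_j^\top Q_0p_j\ne2(1-\delta)\qquad(a\in\theta^2\rho^{\mathbb Z},\ 1\le j\le r). \tag{4.7}$$

Condition (4.7) excludes only a null set. On each branch of $D$, each excluded equation is rational in $(\theta,\ell)$ and fails for small $\theta$.

*(b) Three estimates.* On $\{E_0\le\omega\}$, as $\omega\to0$, we have $\|x\|^2=1+o(1)$. Moreover, the coordinates $2,\dots,\nu$ agree up to $o(1)$, as do those within each of the other two blocks. For $j\ge2$, the second derivative of $E_\gamma$ on the whole line $x+\mathbb Rp_j$ is therefore at least

$$\|x\|^2-(p_j^\top x)^2-1+p_j^\top B_0p_j\ge\frac2\nu-\frac1{\nu-1}-o(1)>0.$$

So every step along $p_2,\dots,p_r$ satisfies $\|\bar s_i\|\le C\pi_i$.

Put $E^{(c)}=E_\gamma(\bar x_{cr+1})$ and $\Delta^{(c)}=E^{(c-1)}-E^{(c)}$. Apply Lemma 4.1 to the steps $(c-1)r+1,\dots,cr$, of which only the last is along $p_1$. This gives

$$\|\bar g_{cr}\|^2\le C\Delta^{(c)}\qquad(c\ge2). \tag{4.8}$$

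Next, $p_j^\top B_0p_j>0$ for every $j$, and both ends of step $i$ satisfy $x^\top B_0x\le2E_\gamma(\bar x_i)$. Hence

$$\|\bar s_i\|\le C\sqrt{E_\gamma(\bar x_i)}\qquad(i\ge1). \tag{4.9}$$

Finally, $\nabla E_0(x)=(\xi I+B_0)x$ with $\xi=\|x\|^2-1$. When $E_0(x)$ is small, the component of $x$ in $\ker B_0$ has squared norm at least $1/2$, and $|\xi|$ is at most half the least positive eigenvalue of $B_0$. Then

$$\|\nabla E_0(x)\|^2\ge\frac12\xi^2+\frac14\|B_0x\|^2\ge C^{-1}E_0(x). \tag{4.10}$$

*(c) The run passes near $\pm v_1$ and then converges to $\pm e$.* For fixed $k$, the coordinates of $\bar x_k$ outside the first block are $O(\gamma)$. This follows by induction from $\|\bar s_i\|\le C\pi_i$, since $B_0$ does not couple the blocks.

Choose $J(\gamma)\to\infty$ so slowly that these coordinates are $o(1)$ during the first $J(\gamma)$ sweeps. Some $c_1\in[2,J(\gamma)]$ has $\Delta^{(c_1)}\le\omega/(J(\gamma)-1)$. By (4.8) and part (a), every limit point of $\bar x_{c_1r}$ as $\gamma\to0$ is $\pm v_1$. In particular, $E_\gamma(\bar x_{c_1r})=o(1)$.

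For $c>c_1$, (4.8) and (4.10) give

$$E_0(\bar x_{cr})\le C(\Delta^{(c)}+\gamma^2). \tag{4.11}$$

Hence $E^{(c)}\le C\Delta^{(c)}+C\gamma$, and so

$$E^{(c)}\le(1-C^{-1})^{c-c_1}E^{(c_1)}+C\gamma.$$

After $O(\log(1/\gamma))$ further sweeps we have $E_\gamma\le C\gamma$. By (4.9), the distance traveled in these sweeps is $o(1)$.

The next $\lceil\gamma^{-1/4}\rceil$ sweeps travel a distance $O(\gamma^{1/4})$, and one of them, say $c_2$, has $\Delta^{(c_2)}\le C\gamma^{5/4}$. By (4.11) and $v_1^\top B_1v_1=1$,

$$\bar x_{c_2r}=\pm v_1+o(1),\qquad E_\gamma(\bar x_{c_2r})=\frac\gamma2+o(\gamma).$$

By (4.6), every critical value of $E_\gamma$ other than zero is at least $(3-\sqrt3)\gamma/2+o(\gamma)$, which is larger. For each small $\gamma$, (4.8) now gives $E_\gamma(\bar x_k)\to0$. By (4.9), the run converges to $e$ or to $-e$. Since $E_\gamma$ is even, it suffices to treat the limit $e$.

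*(d) The approach is not along a fast mode.* Let $a_j^*$ be the largest grid point with $a_j^*p_j^\top Q_0p_j<2(1-\delta)$. Let $\Phi_\gamma$ apply, for $j=1,\dots,r$ in turn, the maps

$$x\mapsto x-a_j^*p_jp_j^\top\nabla E_\gamma(x).$$

The Armijo test along $p_j$ reads $a\bar Q\le2(1-\delta)$, where $\bar Q$ is a weighted average of $p_j^\top\nabla^2E_\gamma\,p_j$ over the step. After sweep $c_2$, accepted steps have length $O(\sqrt\gamma)$. By (4.7), there is thus a small closed ball $\mathcal B$ about $e$, independent of $\gamma$ and not containing $\pm v_1$, such that

$$\bar x_{(c+1)r}=\Phi_\gamma(\bar x_{cr})\qquad\text{whenever }c\ge c_2\text{ and }\bar x_{cr}\in\mathcal B.$$

The function $h=\sqrt{E_0}$ is locally Lipschitz, being the Euclidean norm of a polynomial map. For $x\in\mathcal B$, the steps of $\Phi_0$ pass the Armijo test for $E_0$. Their steplengths are fixed, so together they decrease $E_0$ by at least $C^{-1}\|\nabla E_0(x)\|^2$. Using (4.10) and $\|\nabla E_0\|\le Ch$, we obtain

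$$h(\Phi_0(x))\le(1-C^{-1})h(x),\qquad\|\Phi_0(x)-x\|\le Ch(x).$$

Also $\|\Phi_\gamma(x)-\Phi_0(x)\|\le C\gamma\|x-e\|$, since the difference is a polynomial map that vanishes for $\gamma=0$ and for $x=e$. With $h_c=h(\bar x_{cr})$ and $R_c=\|\bar x_{cr}-e\|$, it follows that, inside $\mathcal B$,

$$h_{c+1}\le(1-C^{-1})h_c+C\gamma R_c,\qquad R_{c+1}\ge R_c-C(h_c+\gamma R_c). \tag{4.12}$$

By part (c), the sequence $\bar x_{cr}$ enters $\mathcal B$ for the last time at some $c_3>c_2$. At that time $R_{c_3}$ is at least half the radius, while $h_{c_3}\le C\sqrt\gamma$. So $h_c\le\gamma^{1/3}R_c$ at $c=c_3$. For small $\gamma$, (4.12) preserves this inequality and gives

$$R_{c+1}\ge(1-C\gamma^{1/3})R_c\qquad(c\ge c_3).$$

By Theorem 2.2, $R_c^{1/c}\to|\Lambda|$ for an eigenvalue $\Lambda$ of $\Phi_\gamma'(e)$ with $|\Lambda|\ge1-C\gamma^{1/3}$.

*(e) The slow modes are weakly damped.* In the basis $p_j$ we have $\Phi_\gamma'(e)=I-M^{-1}Q_\gamma$, where $M$ is $\operatorname{diag}(1/a_j^*)$ plus the strictly lower triangular part of $Q_\gamma$. The matrix

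$$S=M+M^\top-Q_\gamma=\operatorname{diag}\big(2/a_j^*-p_j^\top Q_\gamma p_j\big)$$

is positive definite, uniformly for small $\gamma$. We have $p_j^\top Q_0p_j\le28/r$ and $1/a_j^*\le p_j^\top Q_0p_j/(2\rho(1-\delta))$.

Let $\Sigma_{ij}=\operatorname{sign}(i-j)$ in the basis $q_j$. In that basis, the strictly lower triangular part of $2ee^\top$ is $ee^\top+(\Sigma-I)/r$, and that of $B_0$ has norm at most $6/r$. Since $p_j\to q_j$ as $\omega\to0$, for small $\omega$ and $\gamma$ we get

$$\|S\|\le C_2/r,\qquad\|M-ee^\top-\Sigma/r\|\le C_2/r, \tag{4.13}$$

where $C_2$ depends only on $\delta$ and $\rho$.

Let $P$ be the orthogonal projector onto $\ker Q_0$. This plane has the orthonormal basis $n_1=(v_1-v_3)/\sqrt2$ and $n_2=(v_1-2v_2+v_3)/\sqrt6$. From $v_i^\top\Sigma v_j=\nu\operatorname{sign}(i-j)$ we find

$$n_2^\top\Sigma n_1/r=-\frac1{3\sqrt3}.$$

Since $\Sigma$ is skew-symmetric, $P\Sigma/r$ acts on the plane as a rotation multiplied by $1/(3\sqrt3)>1/6$. By (4.13), there is $r_0(\delta,\rho)$ such that, for $r\ge r_0$ and all complex $v\in\ker Q_0$,

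$$\|PMv\|\ge\|v\|/6. \tag{4.14}$$

Now let $v$ be a unit eigenvector for $\Lambda$, so that $Q_\gamma v=(1-\Lambda)Mv$. As in the proof of the Ostrowski–Reich theorem [13], taking the real part of $v^*Mv=v^*Q_\gamma v/(1-\Lambda)$ gives

$$(1-|\Lambda|^2)\,v^*Q_\gamma v=|1-\Lambda|^2\,v^*Sv. \tag{4.15}$$

By part (d) and (4.15), $\Lambda\to1$ as $\gamma\to0$. Hence $Q_0v\to0$ and $v-Pv\to0$. Applying $P$ to the eigenvalue equation gives $(1-\Lambda)PMv=\gamma PB_1v$. By (4.14),

$$|1-\Lambda|\le\big(6(3+\sqrt3)+o(1)\big)\gamma\le29\gamma.$$

Finally $v^*Q_\gamma v\ge1/\kappa\ge\gamma$ by (4.6). Thus (4.13) and (4.15) yield

$$1-|\Lambda|^2\le\frac{29^2C_2}{r\kappa}.$$

For fixed $\gamma$, $\operatorname{err}(\bar x_{cr})$ is comparable to $R_c^2$, so its $c$th root tends to $|\Lambda|^2$. The lemma follows with $C_1=29^2C_2$. □

**Theorem 4.3.** *Let $\rho<1/\sqrt2$. There are $m_0$ and $C_0$, depending only on $\delta$ and $\rho$, such that for every $m\ge m_0$ there are arbitrarily large $\kappa_0$ with the following property. For every sufficiently small $\epsilon$ and all sufficiently large $n$, there are a unit vector $z$, a number $\theta>0$, and a nonempty open set of positive definite matrices $A$ with $\kappa_0/2<\kappa<2\kappa_0$, for which*

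$$\operatorname{Iter}(m,\epsilon)-\operatorname{Iter}(m,\epsilon_0\kappa^{-3})\ge C_0^{-1}m^2\kappa\log(1/\epsilon).$$

*Here $\sigma=\theta^2\rho^{-2N}$ with $N$ sufficiently large, depending on $A$, and both counts are finite.*

**Proof.** Let $r$ be the multiple of three in $[m-1,m+1]$. Take a run from Lemma 4.2 with relative gap $1/\kappa_0$, where $\kappa_0\ge2C_1$. Put $A_0=T\oplus0$. Since $\|\ell T^{-1}q_1\|<1$, there is a unit vector $z$ with $A_0z=\ell q_1$.

The reduced run reaches an error below $\epsilon_0(2\kappa_0)^{-3}$ in a number of sweeps independent of $\epsilon$. For small $\epsilon$, its error still exceeds $\epsilon$ after

$$\big\lfloor r\kappa_0\log(1/\epsilon)/(3C_1)\big\rfloor$$

sweeps, and it falls below $\epsilon$ after some finite number $J$ of sweeps.

Let $n>J(m+1)$. The positive definite matrices near $A_0$ for which $z$ has grade $n$ form a nonempty open set. By Theorem 4.1, these three strict inequalities persist for Algorithm 3.1 on this set, with each sweep now taking $m+1$ iterations. Since $r(m+1)\ge m^2-1$, the assertion follows. □

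## 5. Conclusions

For matrices of large norm, the algorithm of [11] with $H_0=I$ and $\mu\ge1$ uses its stored pairs only to forbid directions. Near a matrix of low rank, with generic data, this produces idle iterations and counts that are exactly affine in the memory. For $\rho<1/\sqrt2$ and large $m$, the worst-case length of the local phase in this limit has order $m^2\kappa\log(1/\epsilon)$. This is $m^2$ times the bound for steepest descent with the same line search, which is the case $m=0$ of Theorem 4.2.

The results are asymptotic, and they give no explicit threshold for the norm or for the distance to a matrix of low rank. They do not cover $\mu=0$, an initial matrix rescaled at each iteration as in [7], or runs longer than the grade of the starting vector. Whether Theorem 4.3 holds for $\rho\ge1/\sqrt2$ is not settled here.
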